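# STRONG CONVERGENCE OF THE HYBRID GENERALIZED $f$-PROJECTION ALGORITHM WITH VANISHING STEPS IN UNIFORMLY CONVEX AND UNIFORMLY SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Y. Liu [East Asian Math. J. 28 (2012), 265–280] proved that, in a uniformly convex and uniformly smooth space $B$, a hybrid algorithm converges strongly to a common solution of a generalized variational inequality and a fixed point problem. The step sizes $\gamma_n=(1-\alpha_n)(1-\beta_n)$ had to stay away from zero. We obtain the same conclusion for the same algorithm, under weaker assumptions on the data, whenever $\sum\delta_{B^*}(c\gamma_n)=\infty$ for all $c\in(0,1]$, where $\delta_{B^*}$ is the modulus of convexity of $B^*$. In every infinite-dimensional $L^p$, $1<p<\infty$, this condition is also necessary for convergence to a solution on all admissible problems. In Hilbert spaces, for single-valued locally Lipschitz operators and constant $\beta_n<1$, the exact condition is $\sum\gamma_n=\infty$.

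*2020 Mathematics Subject Classification.* 47H09, 47J20, 47J25, 46B20.

*Key words and phrases.* Generalized variational inequality, relatively weak nonexpansive mapping, generalized $f$-projection, shrinking projection method, control conditions.

## 1. Introduction

Let $B$ be a real, uniformly convex and uniformly smooth Banach space with dual $B^*$. Its normalized duality mapping $J$ is determined by $\langle Jx,x\rangle=\|x\|^2=\|Jx\|^2$. We recall that

(i) $J$ is a strictly monotone bijection of $B$ onto $B^*$, whose inverse is the duality mapping $J^*$ of $B^*$;

(ii) $J$ and $J^*$ are uniformly continuous on bounded sets.

Throughout, $K\subset B$ is nonempty, closed and convex, $f:K\to\mathbb R$ is convex and lower semicontinuous, $T:K\to2^{B^*}$ has nonempty values, and $\rho>0$. The generalized variational inequality asks for $x\in K$ such that, for some $u\in Tx$,
$$\langle u,y-x\rangle+f(y)-f(x)\ge0\qquad\text{for all }y\in K.\tag{1.1}$$
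We write $\Omega$ for its solution set.

Projection methods for (1.1) rest on Alber's generalized projection $\pi_K$ [1] and its extension $\pi_K^f$ by Wu and Huang [15]. Fan, Liu and Li [3] proved strong convergence of a Mann scheme under hypotheses that include compactness of $J-\rho T$. Liu dispensed with compactness by means of the shrinking projections of Takahashi, Takeuchi and Kubota [13]. The notation in the following statement is recalled in Section 2.

**Theorem L** (Liu [10, Theorem 3.1]). *Let $f\ge0$, and let $T$ be upper semicontinuous with closed values and satisfy*
$$\langle u,J^*(Jx-\rho u)\rangle\ge0,\qquad\langle u,y\rangle+f(y)\le0\qquad(x\in K,\ u\in Tx,\ y\in\Omega).\tag{1.2}$$
*Let $S:K\to K$ be relatively weak nonexpansive with $\mathcal F:=\Omega\cap F(S)\ne\emptyset$. Starting from $x_0\in K$ and $C_0=K$, define*
$$\begin{cases}z_n=\pi_K(\beta_nJx_n+(1-\beta_n)JSx_n),\\ w_n=\pi_K^f(Jz_n-\rho u_n),\quad u_n\in Tz_n,\\ y_n=J^*(\alpha_nJx_n+(1-\alpha_n)Jw_n),\\ C_{n+1}=\{u\in C_n:V_2(y_n,u)\le V_2(x_n,u)\},\\ x_{n+1}=\pi^f_{C_{n+1}}Jx_0.\end{cases}\tag{1.3}$$
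*If $\alpha_n\in[0,1)$, $\beta_n\in(0,1)$, $\limsup\alpha_n<1$ and $\liminf\beta_n(1-\beta_n)>0$, then $x_n\to\pi^f_{\mathcal F}Jx_0$.*

We call
$$\gamma_n=(1-\alpha_n)(1-\beta_n)$$
the step size of (1.3). Theorem L requires $\liminf\gamma_n>0$. Restrictions of this kind are customary for shrinking projections; see [9, 13], or the recent scheme of Uba [14], which has constant weights. The weakest one known to us is due to Kimura and Takahashi [8]. They treat fixed point problems in a wider class of spaces under $\liminf\alpha_n<1$, which corresponds to $\limsup\gamma_n>0$. All of these conditions exclude $\gamma_n\to0$. Mann iterations need only the divergence of a series, but their convergence is weak [12] or relies on compactness [3].

The aim of this paper is to determine how small the steps of (1.3) may be, leaving the algorithm unchanged. We allow arbitrary $\alpha_n,\beta_n\in[0,1]$ and work under a condition (A) on the data, given in Section 2, which is weaker than the hypotheses of Theorem L. Our main theorem gives $x_n\to\pi^f_{\mathcal F}Jx_0$ whenever
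$$\sum_n\delta_{B^*}(c\gamma_n)=\infty\qquad\text{for every }c\in(0,1].\tag{1.4}$$
We then show that this conclusion holds for all data satisfying (A)

1. in all uniformly convex and uniformly smooth spaces at once if and only if $\limsup\gamma_n>0$;
2. in an infinite-dimensional $L^p$, $1<p<\infty$, if and only if $\sum\gamma_n^{\max\{2,\,p/(p-1)\}}=\infty$;
3. in a nonzero Hilbert space, for single-valued locally Lipschitz $S,T$ and constant $\beta_n<1$, if and only if $\sum\gamma_n=\infty$.

The usual Pythagorean estimate sees only the squares of the steps. Statement 3 therefore needs a finer estimate for nested projections, Lemma 2.5, which also covers Hölder operators.

## 2. Preliminaries

For $\phi\in B^*$ and $x,y\in B$ put
$$V(\phi,y)=\|\phi\|^2-2\langle\phi,y\rangle+\|y\|^2,\qquad V_2(x,y)=V(Jx,y),$$
and for $y\in K$ put $G(\phi,y)=V(\phi,y)+2\rho f(y)$. The function $V$ is convex in each variable, $V_2(x,y)\ge(\|x\|-\|y\|)^2$, and
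$$V_2(x,z)=V_2(x,y)+V_2(y,z)+2\langle Jx-Jy,y-z\rangle.\tag{2.1}$$
In [10] the sets $C_n$ are written with $G$ in place of $V$. The terms containing $f$ cancel, so the sets are those of (1.3).

**Definition 1** ([15]). For $C\subset K$, the minimizer of $G(\phi,\cdot)$ over $C$, when it exists and is unique, is denoted by $\pi_C^f\phi$. For $f=0$ we write $\pi_C\phi$.

If $C$ is nonempty, closed and convex, then $x=\pi^f_C\phi$ exists and is characterized among the points of $C$ by
$$\langle\phi-Jx,x-y\rangle+\rho f(y)-\rho f(x)\ge0\qquad(y\in C);\tag{2.2}$$
see [3, 15]. Expanding the terms shows that (2.2) is equivalent to
$$V_2(x,y)\le G(\phi,y)-G(\phi,x)\qquad(y\in C).\tag{2.3}$$

**Definition 2.** A mapping $S:K\to K$ with fixed point set $F(S)$ is *relatively weak nonexpansive* if $V_2(Sx,\hat x)\le V_2(x,\hat x)$ for all $x\in K$ and $\hat x\in F(S)$, and if $x_n\to x$ and $x_n-Sx_n\to0$ imply $x\in F(S)$.

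**Lemma 2.1** ([7]). *If $\{x_n\},\{y_n\}$ are bounded and $V_2(x_n,y_n)\to0$, then $x_n-y_n\to0$.*

**Lemma 2.2** ([16]). *For each $R>0$ there is a continuous strictly increasing function $g$ with $g(0)=0$ such that*
$$\|t\phi+(1-t)\psi\|^2\le t\|\phi\|^2+(1-t)\|\psi\|^2-t(1-t)g(\|\phi-\psi\|)$$
*for $t\in[0,1]$ and all $\phi,\psi\in B^*$ of norm at most $R$.*

The modulus of convexity of $B^*$ is the nondecreasing function
$$\delta(t)=\delta_{B^*}(t)=\inf\{1-\tfrac12\|\phi+\psi\|:\|\phi\|=\|\psi\|=1,\ \|\phi-\psi\|\ge t\},\qquad0\le t\le2.$$
In dimension one we put $\delta(t)=t^2/4$ instead. We have $\delta(t)>0$ for $t>0$. By a theorem of Figiel [4], there is an absolute constant $\Lambda$ with
$$\delta(s)/s^2\le\Lambda\,\delta(t)/t^2\qquad(0<s\le t\le2).\tag{2.4}$$
Estimates of the following type go back to Alber [1].

**Lemma 2.3.** *If $\|x\|,\|y\|\le R$, then $V_2(x,y)\ge4R^2\Lambda^{-1}\delta\big(\|Jx-Jy\|/(2R)\big)$.*

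*Proof.* Let $e=\|Jx-Jy\|>0$ and $s=e/(2R)$. Let $a\ge b$ be the numbers $\|x\|,\|y\|$ in decreasing order. By (2.4), it suffices to find $t\in[s,2]$ with $V_2(x,y)\ge e^2\delta(t)/t^2$. If $a-b\ge e/2$, take $t=2$.

Otherwise $b>0$. Put $\phi=Jx/\|x\|$, $\psi=Jy/\|y\|$ and $t=\|\phi-\psi\|$. From $e\le a-b+bt$ we get $2bt\ge e$, so $t\ge s$. Moreover $1+\langle\phi,y/\|y\|\rangle\le\|\phi+\psi\|\le2-2\delta(t)$. Hence
$$V_2(x,y)\ge2ab\big(1-\langle\phi,y/\|y\|\rangle\big)\ge4b^2\delta(t)\ge e^2\delta(t)/t^2.\qquad\square$$

**Definition 3.** The data satisfy **condition (A)** if $S$ is relatively weak nonexpansive, the graph of $T$ is norm closed, $\mathcal F=\Omega\cap F(S)\ne\emptyset$, and every $\hat x\in\mathcal F$ solves (1.1) with some $\hat u\in T\hat x$ for which
$$\big\langle u-\hat u,\ J^*(Jx-\rho(u-\hat u))-\hat x\big\rangle\ge0\qquad(x\in K,\ u\in Tx).\tag{2.5}$$

**Lemma 2.4.** *The data of Theorem L satisfy* (A).

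*Proof.* An upper semicontinuous mapping with closed values has a closed graph. Let $\hat x\in\Omega$, $\hat u\in T\hat x$ and $y=J^*(J\hat x-\rho\hat u)$. By (1.2),
$$\langle J\hat x-Jy,\hat x-y\rangle=\rho\langle\hat u,\hat x-y\rangle\le-\rho f(\hat x)\le0.$$
Thus $y=\hat x$ and $\hat u=0$. Again by (1.2), the left side of (2.5) is at least $f(\hat x)\ge0$. $\square$

**Remark 1.** The proof shows that the hypotheses of Theorem L force $T\hat x=\{0\}$ at every solution. Condition (A) does not. In a Hilbert space, (2.5) reads $\langle u-\hat u,x-\hat x\rangle\ge\rho\|u-\hat u\|^2$. It therefore holds for every $\rho$-inverse strongly monotone operator, a class studied for instance in [6].

The next lemma is the main tool for regular operators. We identify a Hilbert space with its dual.

**Lemma 2.5.** *Let $B$ be a Hilbert space, $x_0\in B$, and $C_1\subset K$ closed and convex. Suppose that, for $n\ge1$,*
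$$x_n=\pi^f_{C_n}x_0,\qquad C_{n+1}=\{u\in C_n:\langle v_n,u-x_n\rangle\ge a_n\},$$
*where $a_n>0$ and $\bigcap_nC_n\ne\emptyset$. If $0<\kappa\le1$ and $\|v_m-v_n\|\le L\|x_m-x_n\|^\kappa$ for all $m,n\ge1$, then*
$$\sum_na_n^{2/(1+\kappa)}<\infty.$$

*Proof.* Put $t_n=G(x_0,x_n)$ and $d_n=t_{n+1}-t_n$. By (2.3), $\|x_m-x_n\|^2\le t_m-t_n$ for $m\ge n$. The points $x_n$ are distinct, since $x_n\notin C_{n+1}$, so $d_n>0$. As $\bigcap C_n\ne\emptyset$, we have $\sum d_n<\infty$. In particular $\{x_n\}$ and $\{v_n\}$ are bounded.

Fix $n\ge2$. For $1\le i<n$ set
$$D_i=t_n-t_i,\qquad r_i=\|x_n-x_i\|,\qquad\sigma_i=\frac{\langle v_n,x_n-x_i\rangle}{D_i}.$$
Then $0<r_i^2\le D_i$. We shall bound $\sigma_{n-1}$ by moving backwards along the sequence.

*Step 1: comparison of two indices.* Let $j<i<n$. The function $\Phi(u)=G(x_0,u)-t_i-\|u-x_i\|^2$ is convex, and it is nonnegative on $C_i$ by (2.3). For $s\in[0,1]$, the point $u_s=sx_j+(1-s)x_n$ lies in $C_j$ and satisfies
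$$\Phi(u_s)\le D_i-sD_j-s\|x_j-x_i\|^2-(1-s)r_i^2.$$
The right side is affine in $s$, nonnegative at $0$ and negative at $1$. Let $\lambda\in[0,1)$ be its zero, so that
$$Q:=\lambda\|x_j-x_i\|^2+(1-\lambda)r_i^2=D_i-\lambda D_j\in[0,D_i].\tag{2.6}$$
For $s>\lambda$ we have $u_s\in C_j\setminus C_i$. Thus $u_s$ violates one of the inequalities with index $l\in[j,i)$, all of which hold at $x_i$. For that index, $\langle v_l,u_s-x_i\rangle<0$. Letting $s\downarrow\lambda$, we find $l\in[j,i)$ with $\langle v_l,u_\lambda-x_i\rangle\le0$.

On the other hand,
$$\|u_\lambda-x_i\|^2\le Q,\qquad\langle v_n,u_\lambda-x_i\rangle=\sigma_iD_i-\lambda\sigma_jD_j.$$
Since $\|v_n-v_l\|\le Lr_l^\kappa$, we conclude that
$$\sigma_i\le\Big(1-\frac Q{D_i}\Big)\sigma_j+\frac{Lr_l^\kappa\sqrt Q}{D_i}\qquad\text{for some }l\in[j,i).\tag{2.7}$$

*Step 2: a backward chain.* Start at $i=n-1$. From $i$, pass to the largest $j<i$ such that $D_j\ge2D_i$ or, in the case $\kappa=1$ only, $r_j\ge2r_i$. Stop when there is no such $j$. By maximality, every link $i\to j$ satisfies $D_{j+1}<2D_i$. There are three kinds of links.

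(a) Suppose that $D_j>4D_i$. Then $d_j=D_j-D_{j+1}>D_j/2>D_{j+1}$. Using $r_l^2\le D_j<2d_j$ and $Q\le D_i$ in (2.7), we get
$$\sigma_i\le\max\{\sigma_j,0\}+2Ld_j^{\kappa/2}D_{j+1}^{-1/2}.$$

(b) Suppose that $D_j\le4D_i$ and $\kappa<1$. Then (2.7) gives
$$\sigma_i\le\max\{\sigma_j,0\}+2LD_i^{(\kappa-1)/2}.$$
When $\kappa<1$, the number $D_i$ at least doubles at every link. These additional terms therefore sum to at most a constant times $d_{n-1}^{(\kappa-1)/2}$.

(c) Suppose that $D_j\le4D_i$ and $\kappa=1$. We claim that $r_l\le5\sqrt Q$.

If $D_j\ge2D_i$, then $\lambda\le1/2$ by (2.6). If $r_j\ge2r_i$, then $\|x_j-x_i\|\ge r_i$. In both cases $Q\ge r_i^2/2$. This proves the claim for $j<l<i$, because then $r_l<2r_i$.

Now let $l=j$. If $Q\ge D_i/2$, then $r_j^2\le D_j\le8Q$. Otherwise $\lambda\ge1/8$ by (2.6), and
$$r_j\le\|x_j-x_i\|+r_i\le\sqrt{8Q}+\sqrt{2Q}\le5\sqrt Q.$$
The claim follows. Hence (2.7) bounds $\sigma_i$ by a convex combination of $\sigma_j$ and $5L$, and
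$$\sigma_i\le\max\{\sigma_j,5L\}.$$

At the last index $i$ of the chain we have $D_1<2D_i$, so $\sigma_i\le\|v_n\|(2/D_1)^{1/2}$. Combining the estimates along the chain gives, with $M$ independent of $n$,
$$\sigma_{n-1}\le M\Big(D_1^{-1/2}+d_{n-1}^{(\kappa-1)/2}+\sum_{j\le n-2,\ D_{j+1}\le d_j}d_j^{\kappa/2}D_{j+1}^{-1/2}\Big).\tag{2.8}$$

*Step 3: summation.* Put $b_k=d_k^{(1+\kappa)/2}$. Define
$$A_{kj}=\frac{d_k}{\sqrt{d_j(t_{k+1}-t_{j+1})}}\quad\text{if }j<k\text{ and }t_{k+1}-t_{j+1}\le d_j,$$
and $A_{kj}=0$ otherwise. With $k=n-1$ we have $a_k\le\langle v_k,x_{k+1}-x_k\rangle\le\sigma_{n-1}d_k+Lb_k$. Thus (2.8) yields
$$a_k\le(M+L)\Big(\frac{d_k}{\sqrt{t_{k+1}-t_1}}+b_k+\sum_jA_{kj}b_j\Big).\tag{2.9}$$
Comparison with $\int s^{-1/2}ds$ shows that the first term is summable in $k$, and that
$$\sum_kA_{kj}\le d_j^{-1/2}\int_0^{d_j}s^{-1/2}ds=2.$$
For fixed $k$, list the indices $j$ with $A_{kj}\ne0$ in decreasing order. The numbers $t_{k+1}-t_{j+1}$ are at least $d_k$ and at least double from each index to the next. Also $A_{kj}\le d_k/(t_{k+1}-t_{j+1})$. Hence $\sum_jA_{kj}\le2$.

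By Schur's test, the matrix $(A_{kj})$ is bounded on $\ell^{2/(1+\kappa)}$. This space contains $(b_k)$, so by (2.9) it contains $(a_k)$. $\square$

The last lemma is needed for a counterexample in $L^p$, $p<2$. Its proof uses the familiar device of merging according to a binary counter [2].

**Lemma 2.6.** *Let $q>1$, $\gamma_n\in(0,1]$ and $\sum_{n\ge1}\gamma_n^q<\infty$. Begin with an empty collection of items carrying nonnegative weights. At step $n$, a possibly empty subcollection, with weights $r_1,\dots,r_m$, is replaced by one item of weight at most $\gamma_n+(\sum r_k^q)^{1/q}$. The subcollections can be prescribed in advance so that the total weight never exceeds a constant depending only on $q$ and $\{\gamma_n\}$.*

*Proof.* Say that step $n$ has class $i\ge0$ if $2^{-i-1}<\gamma_n\le2^{-i}$. If $N_i$ steps have class $i$, then $N:=\sum_iN_i2^{-iq}<\infty$.

Keep a counter for each class, initially zero. The collection will consist of at most one main item, together with an item labelled $(i,l)$ for each term $2^l$ in the binary expansion of counter $i$. At a step of class $i$, increase that counter by one and call its new value $k$.

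- If $k<2^{i(q-1/2)}$, let $2^l$ be the lowest binary term of $k$. Replace the items $(i,0),\dots,(i,l-1)$ by an item $(i,l)$.
- Otherwise, replace all items by a new main item and reset all counters.

An item $(i,l)$ has weight at most $2^{-i}b_l$, where $b_l=1+(\sum_{k<l}b_k^q)^{1/q}$. Since $b_{l+1}\le1+2^{1/q}b_l$, we have $b_l\le M2^{l/q}$ with $M=M(q)$. The labelled items therefore have total weight at most a constant times $\sum_i2^{-i/(2q)}$.

At a reset with counters $k_i$, the $q$th powers of the labelled weights sum to at most $M^q\sum_ik_i2^{-iq}$. Over all resets, they sum to at most $M^qN$. Class $i$ causes at most $N_i2^{-i(q-1/2)}\le N2^{i/2}$ resets, so the sum of $\gamma_n$ over all resets is at most $4N$. By induction and Minkowski's inequality, the main item never weighs more than $MN^{1/q}+4N$. $\square$

## 3. Main results

We consider the iteration (1.3) with an arbitrary $x_0\in K$, arbitrary choices $u_n\in Tz_n$, and
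$$\alpha_n,\beta_n\in[0,1],\qquad\gamma_n=(1-\alpha_n)(1-\beta_n).$$

**Theorem 3.1.** *Let $B$ be uniformly convex and uniformly smooth, and let the data satisfy* (A). *If $\sum_n\delta_{B^*}(c\gamma_n)=\infty$ for every $c\in(0,1]$, then the sequence $\{x_n\}$ defined by* (1.3) *converges strongly to $\pi^f_{\mathcal F}Jx_0$.*

*Proof.* The first two steps do not use the series condition. Step 1 follows the standard argument of [10, 13].

*Step 1: the sequence converges.* Let $\hat x\in\mathcal F$ and let $\hat u$ be as in (A). Put
$$\zeta_n=J^*(\beta_nJx_n+(1-\beta_n)JSx_n),\qquad\bar z_n=J^*(Jz_n-\rho(u_n-\hat u)).$$
Then
$$\langle J\zeta_n-Jz_n,z_n-\hat x\rangle\ge0,\quad\langle Jz_n-J\bar z_n,\bar z_n-\hat x\rangle\ge0,\quad\langle J\bar z_n-Jw_n,w_n-\hat x\rangle\ge0.$$
The first inequality is (2.2) with $f=0$, and the second is (2.5). For the third, add (2.2) for $w_n$, tested at $\hat x$, to $\rho$ times (1.1) for $(\hat x,\hat u)$, tested at $w_n$. Three applications of (2.1) give
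$$V_2(w_n,\hat x)+V_2(\zeta_n,z_n)+V_2(z_n,\bar z_n)+V_2(\bar z_n,w_n)\le V_2(\zeta_n,\hat x)\le V_2(x_n,\hat x).\tag{3.1}$$
The last inequality uses Definition 2 and the convexity of $V(\cdot,\hat x)$. Convexity also gives $V_2(y_n,\hat x)\le V_2(x_n,\hat x)$. Since
$$C_{n+1}=\{u\in C_n:2\langle Jy_n-Jx_n,u\rangle\ge\|y_n\|^2-\|x_n\|^2\},\tag{3.2}$$
induction shows that each $C_n$ is closed, convex and contains $\mathcal F$. So the iteration is well defined.

For $n\ge1$, the numbers $t_n=G(Jx_0,x_n)$ are nondecreasing and at most $G(Jx_0,\hat x)$. By (2.3), $V_2(x_n,\hat x)\le G(Jx_0,\hat x)-t_1$. In view of Definition 2 and (3.1), all the points $x_n,Sx_n,\zeta_n,z_n,\bar z_n,w_n,y_n$ have norm at most some $R>0$. Also by (2.3),
$$V_2(x_n,x_m)\le t_m-t_n\qquad(m\ge n\ge1).\tag{3.3}$$
Lemma 2.1 shows that $\{x_n\}$ is a Cauchy sequence. Let $x^*\in K$ be its limit.

*Step 2: a criterion for the limit.* We show that $x^*=\pi^f_{\mathcal F}Jx_0$ provided that, along some subsequence,
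$$\beta_n<1\quad\text{and}\quad\frac{\|Jw_n-Jx_n\|}{1-\beta_n}\to0.\tag{3.4}$$
Put $e_n=\|Jx_n-JSx_n\|$. Improving the last inequality of (3.1) by Lemma 2.2, we obtain
$$\begin{aligned}&\beta_n(1-\beta_n)g(e_n)+V_2(\zeta_n,z_n)+V_2(z_n,\bar z_n)+V_2(\bar z_n,w_n)\\&\qquad\le V_2(x_n,\hat x)-V_2(w_n,\hat x)\le2(R+\|\hat x\|)\|Jw_n-Jx_n\|.\end{aligned}\tag{3.5}$$
Take limits along the subsequence in (3.4). Then $w_n\to x^*$. By (3.5) and Lemma 2.1, also $\bar z_n,z_n,\zeta_n\to x^*$. Therefore
$$(1-\beta_n)e_n=\|J\zeta_n-Jx_n\|\to0.$$
Division of (3.5) by $1-\beta_n$ gives $\beta_ng(e_n)\to0$. One of $\beta_n$ and $1-\beta_n$ is at least $1/2$, so $e_n\to0$. Hence $x_n-Sx_n\to0$ along the subsequence, and $x^*\in F(S)$.

Next, $u_n-\hat u=(Jz_n-J\bar z_n)/\rho\to0$, so $\hat u\in Tx^*$ by closedness of the graph. For $y\in K$, (2.2) gives
$$\langle Jz_n-\rho u_n-Jw_n,w_n-y\rangle+\rho f(y)-\rho f(w_n)\ge0.$$
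Lower semicontinuity yields $\langle\hat u,y-x^*\rangle+f(y)-f(x^*)\ge0$. Thus $x^*\in\mathcal F$.

Finally, for $y\in\mathcal F$ we have $V_2(x_n,y)\le G(Jx_0,y)-t_n$. In the limit,
$$V_2(x^*,y)\le G(Jx_0,y)-G(Jx_0,x^*).$$
So $x^*$ is the unique minimizer of $G(Jx_0,\cdot)$ on $\mathcal F$.

*Step 3: verification of the criterion.* Since $x_{n+1}\in C_{n+1}$, (3.3) gives, for $n\ge1$,
$$V_2(y_n,x_{n+1})\le V_2(x_n,x_{n+1})\le t_{n+1}-t_n.$$
At least one of $Jy_n$ and $Jx_n$ is at distance at least $\frac12\|Jy_n-Jx_n\|$ from $Jx_{n+1}$. As $Jy_n-Jx_n=(1-\alpha_n)(Jw_n-Jx_n)$, Lemma 2.3 gives
$$\sum_n\delta\Big(\frac{(1-\alpha_n)\|Jw_n-Jx_n\|}{4R}\Big)<\infty.$$
If no subsequence satisfied (3.4), there would be $\varepsilon>0$ with $\|Jw_n-Jx_n\|\ge\varepsilon(1-\beta_n)$ for all large $n$. Then $\sum\delta(c\gamma_n)<\infty$ for $c=\min\{1,\varepsilon/(4R)\}$, contrary to the hypothesis. $\square$

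In a Hilbert space, (1.4) means $\sum\gamma_n^2=\infty$. Regular operators permit smaller steps.

**Theorem 3.2.** *Let $B$ be a Hilbert space, let the data satisfy* (A), *and let $\beta_n\equiv\beta\in[0,1)$. Suppose that $T$ is single-valued and that $S$ and $T$ are locally Hölder continuous with exponents $\kappa_1,\kappa_2\in(0,1]$. Put $\kappa=\kappa_1\kappa_2$. If*
$$\sum_n\gamma_n^{2/(1+\kappa)}=\infty,$$
*then the sequence defined by* (1.3) *converges strongly to $\pi^f_{\mathcal F}x_0$.*

*Proof.* By Step 1 above, $x_n\to x^*$. Define
$$z(x)=\beta x+(1-\beta)Sx,\qquad v(x)=\pi_K^f\big(z(x)-\rho Tz(x)\big)-x.$$
By (2.2), $\pi_K^f$ is nonexpansive. Hence $v$ is $\kappa$-Hölder in a neighbourhood of $x^*$ in $K$.

With $v_n=v(x_n)=w_n-x_n$ we have $y_n=x_n+(1-\alpha_n)v_n$. Put $a_n=\frac12(1-\alpha_n)\|v_n\|^2$. If $n\ge1$ and $a_n=0$, then $C_{n+1}=C_n$ and $x_{n+1}=x_n$. If $a_n>0$, then
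$$C_{n+1}=\{u\in C_n:\langle v_n,u-x_n\rangle\ge a_n\}.$$
Discard the steps with $a_n=0$ and finitely many initial steps. If infinitely many remain, Lemma 2.5 applies to them. In either case $\sum a_n^{2/(1+\kappa)}<\infty$. The hypothesis now forces $\liminf\|v_n\|=0$. This is (3.4), and Step 2 above completes the proof. $\square$

We turn to necessity. All the counterexamples satisfy the hypotheses on the data in Theorem L.

**Theorem 3.3.** *In each of the following cases there are $x_0\in B$ and a relatively weak nonexpansive $S:B\to B$ with a unique fixed point $\hat x$ such that, for $K=B$, $T=0$ and $f=0$, the sequence* (1.3) *does not converge to $\hat x$.*

(a) *$\gamma_n\to0$, and $B$ is a suitable two-dimensional, uniformly convex and uniformly smooth space depending on $\{\gamma_n\}$. Here $S$ is constant.*

(b) *$B$ is any infinite-dimensional $L^p$, $1<p<\infty$, and $\sum\gamma_n^{\max\{2,q\}}<\infty$, where $q=p/(p-1)$.*

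(c) *$B$ is any infinite-dimensional Hilbert space, $0<\kappa<1$, $\sum\gamma_n^{2/(1+\kappa)}<\infty$, and $\gamma_{n+1}\le C\gamma_n$ for some $C$ and all $n$. Here $S$ is locally $\kappa$-Hölder.*

(d) *$B$ is any nonzero Hilbert space and $\sum\gamma_n<\infty$. Here $S$ is constant.*

*Proof.* For these data, (1.2) holds, $\Omega=B$, $x_n=\pi_{C_n}Jx_0$, and
$$Jy_n=Jx_n+\gamma_n(JSx_n-Jx_n).$$
Steps with $\gamma_n=0$ change nothing and may be deleted. Each construction below has $\inf_n\|x_n-\hat x\|>0$. If only finitely many steps remain, we may therefore append a geometric sequence and use an initial part of the resulting trajectory. So we assume that all $\gamma_n$ are positive.

We shall use the following consequence of (2.2). Let $C$ be given by finitely many inequalities $\langle\psi_k,u\rangle\ge c_k$, and let $x\in C$.

(∗) If $Jx-Jx_0$ is a nonnegative combination of those $\psi_k$ for which equality holds at $x$, then $x=\pi_CJx_0$.

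*Proof of* (a). Choose $\sigma_n$ strictly decreasing to $0$ with $\sigma_{n+1}\ge\gamma_n$. Put $m_0=1$ and $m_{n+1}=m_n(\sigma_n-\sigma_{n+1})/(8\sigma_n)$. Let $m(r)$ be the even density that equals $e^{-|r|}$ for $|r|\ge\sigma_0$ and is constant, with total mass $m_n$, on $\{\sigma_{n+1}\le|r|<\sigma_n\}$. Let $B^*$ be $\mathbb R^2$ with the norm
$$\|(a,s)\|=\int_{\mathbb R}|s-ra|\,m(r)\,dr.$$
This norm is smooth, because a nonzero affine function vanishes at most once. It is strictly convex, because $m>0$ almost everywhere and two nonzero affine functions with the same sign almost everywhere are positively proportional. By finite dimensionality, $B$ is uniformly convex and uniformly smooth.

Put $N(s)=\|(1,s)\|$ and $h=N^2/2$. The function $h$ is even and strictly convex, and $h'(s)$ is the second coordinate of $J^*(1,s)$. For $s\ge0$ we have $N'(s)=\int_{-s}^sm$. Hence $N'(\sigma_{n+1})\le2m_{n+1}$ and
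$$N(\sigma_n)-N(\sigma_{n+1})\ge\tfrac12m_n(\sigma_n-\sigma_{n+1})\ge2\sigma_nN'(\sigma_{n+1}).$$
It follows that
$$h(\sigma_n)-h(\sigma_{n+1})\ge(\sigma_n+\sigma_{n+1})h'(\sigma_{n+1}).\tag{3.6}$$

Let $S\equiv\hat x=J^*(1,1)$ and $Jx_0=(1,s_0)$ with $s_0=-\sigma_0$. Suppose inductively that $Jx_n=(1,s_n)$ with $s_0\le s_n\le-\sigma_n$, and that $C_n\supset\{u:u^{(2)}\ge h'(s_n)\}$, where $u^{(2)}$ is the second coordinate. Then $Jy_n=(1,\eta)$ with $s_n<\eta\le\gamma_n\le\sigma_{n+1}$. The new inequality in (3.2) is
$$u^{(2)}\ge\frac{h(\eta)-h(s_n)}{\eta-s_n}=h'(s_{n+1})$$
for some $s_{n+1}>s_n$. By monotonicity of difference quotients and (3.6),
$$h'(s_{n+1})\le\frac{h(\sigma_{n+1})-h(-\sigma_n)}{\sigma_{n+1}+\sigma_n}\le h'(-\sigma_{n+1}).$$
So $s_{n+1}\le-\sigma_{n+1}$ and $C_{n+1}=\{u:u^{(2)}\ge h'(s_{n+1})\}$. By (∗), $Jx_{n+1}=(1,s_{n+1})$. Thus all $s_n$ are negative, and $x_n$ stays away from $\hat x$.

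*Proof of* (b). We choose the values $Sx_n$ recursively so that $\{x_n\}$ and $\{Sx_n\}$ are bounded and
$$V_2(Sx_n,\hat x)\le V_2(x_n,\hat x),\qquad\inf_n\|JSx_n-Jx_n\|>0,\qquad\inf_n\|x_n-\hat x\|>0.\tag{3.7}$$
This suffices. Indeed, the $x_n$ are distinct, since $y_n\ne x_n$ implies $x_n\notin C_{n+1}$. Set $Sx=\hat x$ at all other points. Uniform continuity of $J$ on bounded sets gives $\inf\|Sx_n-x_n\|>0$. Hence $S$ is relatively weak nonexpansive with $F(S)=\{\hat x\}$.

Take disjointly supported unit vectors $e,\bar e,e_0,e_1,\dots$ in $L^p$, and mark their images under $J$ with a star. These images are disjointly supported unit vectors in $L^q$. If $x$ is a finite combination of the chosen vectors with coefficients $c_k$, then $Jx$ has coefficients $\|x\|^{2-p}|c_k|^{p-1}\operatorname{sgn}c_k$.

*The case $p\ge2$.* Let $x_0=e$, $\hat x=0$ and $\tau_n=\varepsilon\gamma_n$, where $\varepsilon\in(0,1/4]$ is small. Define
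$$JSx_n=Jx_n-\varepsilon e^*+\varepsilon\tau_n^{2/q-1}e_n^*,\qquad\text{so that}\qquad Jy_n=Jx_n-\tau_ne^*+\tau_n^{2/q}e_n^*.$$
We claim that, for a constant $M$ depending only on $p$,
$$x_n\in E_n:=\operatorname{span}\{e,e_0,\dots,e_{n-1}\},\qquad V_2(x_0,x_n)\le(2M)^p\sum_{k<n}\tau_k^2.$$
Since $\sum\gamma_k^2<\infty$, Lemma 2.1 allows us to fix $\varepsilon$ so small that this bound implies $\|Jx_n-e^*\|\le1/2$.

Assume the claim for $n$. Then $b=\langle Jx_n,e\rangle$ and $\nu=\|x_n\|$ satisfy $1/2\le b\le\nu\le3/2$. We have $\|y_n\|^2=\varphi(\tau_n)$, where
$$\varphi(\tau)=\big(\nu^q-b^q+(b-\tau)^q+\tau^2\big)^{2/q}.$$
Let $M$ bound $|\varphi''|$ on $[0,1/4]$ for all such $b,\nu$. Since $\varphi'(0)=-2\langle e^*,x_n\rangle$,
$$\|y_n\|^2-\|x_n\|^2\le-2\tau_n\langle e^*,x_n\rangle+M\tau_n^2.$$
Thus $u=x_n+M\tau_n^{2/p}e_n$ satisfies the new inequality in (3.2). It also satisfies the earlier ones, which do not involve $e_n^*$. Consequently
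$$V_2(x_0,x_{n+1})-V_2(x_0,x_n)\le(\nu^p+M^p\tau_n^2)^{2/p}-\nu^2\le(2M)^p\tau_n^2.$$
The coordinate projection onto $E_{n+1}$ has norm one, maps $C_{n+1}$ into itself and preserves $\langle Jx_0,\cdot\rangle$. By uniqueness of the minimizer, $x_{n+1}\in E_{n+1}$. This proves the claim.

Finally, since $q\le2$,
$$\|Sx_n\|^q\le\nu^q-b^q+(b-\varepsilon)^q+\varepsilon^q\le\nu^q.$$
Also $\|JSx_n-Jx_n\|\ge\varepsilon$ and $\|x_n\|\ge1/2$. So (3.7) holds.

*The case $1<p<2$.* Let $\hat x=\bar e+e$. Choose $c\in(0,1/2]$ such that
$$\|J^*\phi-J^*\psi\|\le\tfrac14\quad\text{whenever }\|\psi\|\le2\text{ and }\|\phi-\psi\|\le2c.\tag{3.8}$$
Put $\eta=c\gamma_0$, $Jx_0=\bar e^*-\eta e^*$ and $JSx_0=Jx_0+2ce^*$. Then $Jy_0=\bar e^*+\eta e^*$, so $C_1=\{u:\langle e^*,u\rangle\ge0\}$ and $x_1=\bar e$. Let $M$ be the bound in Lemma 2.6, and choose $\varepsilon\in(0,c]$ with $4\varepsilon M\le\eta$.

For $n\ge1$ we maintain the following two properties.

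- We have $x_n=b_n\bar e+\sum_{v\in\mathcal V_n}v$, where the members of $\mathcal V_n$ are nonzero, disjointly supported, nonnegative combinations of $e_1,\dots,e_{n-1}$. Moreover $1\le\|x_n\|\le2$ and $\sum_{v\in\mathcal V_n}\|v\|^{p-1}\le\eta/2$.
- The functionals defining $C_n$ are nonnegative combinations of $e^*,e_1^*,e_2^*,\dots$. Among the defining inequalities are
$$\langle e^*,u\rangle\ge0,\qquad\langle e^*+J(v/\|v\|),u\rangle\ge\|v\|\quad(v\in\mathcal V_n).\tag{3.9}$$

Both hold for $n=1$ with $\mathcal V_1=\emptyset$. We regard each $v\in\mathcal V_n$ as an item of weight $\|v\|^{p-1}/(2\varepsilon)$.

At step $n$, let $\mathcal A\subset\mathcal V_n$ be the subcollection prescribed by Lemma 2.6, and let $a=\sum_{v\in\mathcal A}v$. Put $\omega=a/\|a\|$ if $\mathcal A\ne\emptyset$, and $\omega=e_n$ otherwise. Define
$$JSx_n=Jx_n+\varepsilon(e^*+J\omega).$$
With $\tau=\varepsilon\gamma_n$, $\nu=\|x_n\|$ and $\theta=\nu^{2-p}\|a\|^{p-1}$, we have
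$$\|y_n\|^q=\nu^q+\tau^q+(\theta+\tau)^q-\theta^q.$$
The new inequality is $\langle e^*+J\omega,u\rangle\ge\ell$, where $\ell=(\|y_n\|^2-\nu^2)/(2\tau)$. It fails at $x_n$, so $\ell>\|a\|$. Since $q>2$, concavity of $t\mapsto t^{2/q}$ gives
$$\ell\le\nu^{2-q}\big(\tau^{q-1}+(\theta+\tau)^{q-1}\big)\le\nu^{2-q}(\theta+2\tau)^{q-1}.$$
As $\nu\ge1$, it follows that
$$\ell^{p-1}\le\nu^{p-2}(\theta+2\tau)\le\|a\|^{p-1}+2\tau=\Big(\sum_{v\in\mathcal A}\|v\|^{(p-1)q}\Big)^{1/q}+2\varepsilon\gamma_n.$$
Form $\mathcal V_{n+1}$ by replacing $\mathcal A$ with $\ell\omega$. The last inequality is the weight rule of Lemma 2.6. Hence
$$\sum_{v\in\mathcal V_{n+1}}\|v\|^{p-1}\le2\varepsilon M\le\eta/2.$$
In particular $\sum_{v\in\mathcal V_{n+1}}\|v\|\le1/2$.

By continuity there is $b\in(0,1]$ such that $x=b\bar e+\sum_{v\in\mathcal V_{n+1}}v$ satisfies $\langle Jx,\bar e\rangle=\|x\|^{2-p}b^{p-1}=1$. Then $1\le\|x\|\le2$. Apart from the coefficient of $\bar e$, the coefficients of $x$ are at least those of $x_n$, so $x\in C_n$. All the inequalities (3.9) for $\mathcal V_{n+1}$ are equalities at $x$, so $x\in C_{n+1}$.

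Put $\theta_v=\|x\|^{2-p}\|v\|^{p-1}$. Then $\sum_v\theta_v\le\eta$ and
$$Jx-Jx_0=\Big(\eta-\sum_v\theta_v\Big)e^*+\sum_v\theta_v\big(e^*+J(v/\|v\|)\big).$$
By (∗), $x=x_{n+1}$. This completes the induction.

It remains to check (3.7). By (3.8), $\|Sx_n-x_n\|\le1/4$. Hence $\langle e^*,\hat x-Sx_0\rangle\ge3/4$, and for $n\ge1$,
$$\langle e^*+J\omega,\hat x-Sx_n\rangle\ge1-\|a\|-\tfrac12\ge0.$$
So $\langle JSx_n-Jx_n,\hat x-Sx_n\rangle\ge0$ for all $n$, and (2.1) gives $V_2(Sx_n,\hat x)\le V_2(x_n,\hat x)$. Finally, $\|JSx_n-Jx_n\|\ge\varepsilon$ and $\|\hat x-x_n\|\ge\langle e^*,\hat x-x_n\rangle\ge1$.

*Proof of* (c). Let $\{e_n\}$ be orthonormal, $h_n=\gamma_n^{1/(1+\kappa)}\le1$ and $E=\sum h_n^2<\infty$. Define
$$x_n=\sum_{k<n}h_ke_k,\qquad N_n=x_n+h_n^\kappa e_n,\qquad Sx_n=x_n+\frac{2N_n}{\|N_n\|^2}.$$
The inequality added at $x_n$ is $\langle N_n,u-x_n\rangle\ge\gamma_n$, and it is an equality at every $x_m$ with $m>n$. Since
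$$x_{n+1}=(1-h_n^{1-\kappa})x_n+h_n^{1-\kappa}N_n,$$
the point $x_{n+1}$ is a nonnegative combination of $N_0,\dots,N_n$. By (∗), $\{x_n\}$ is the trajectory of (1.3) from $x_0=0$.

We have $\langle N_n,e_0\rangle\ge h_0$ and $\|N_n\|^2\le E+1$. For $\hat x=(E+2)e_0/h_0$ this gives $\langle N_n,\hat x-x_n\rangle\ge2$, and so
$$\|Sx_n-\hat x\|^2\le\|x_n-\hat x\|^2-\frac4{E+1}.$$
Thus $x_n$ stays away from $\hat x$, and $\|Sx_n-\hat x\|\le\theta\|x_n-\hat x\|$ for a constant $\theta\in(0,1)$.

For $m>n$ we have $\|x_m-x_n\|\ge\max\{h_n,h_{m-1}\}$ and
$$\|N_m-N_n\|\le\|x_m-x_n\|+h_n^\kappa+h_m^\kappa.$$
The ratios $h_m/h_{m-1}$ are bounded, and $N\mapsto N/\|N\|^2$ is Lipschitz on $\{\|N\|\ge h_0\}$. Hence $S$ is $\kappa$-Hölder on the bounded set $\{x_n\}$.

A $\kappa$-Hölder mapping from a subset of a Hilbert space into a Hilbert space has a $\kappa$-Hölder extension to the whole space [11]. Take such an extension $S_1$. Let $Sx$ be the metric projection of $S_1x$ onto the closed ball with centre $\hat x$ and radius $\theta\|x-\hat x\|$. This mapping is locally $\kappa$-Hölder, retains the values $Sx_n$, and satisfies $\|Sx-\hat x\|\le\theta\|x-\hat x\|$. It therefore has all the required properties.

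*Proof of* (d). Take $S=0$ and $x_0\ne0$. By (3.2) and (∗), $x_{n+1}=(1-\gamma_n/2)x_n$. Since $\prod(1-\gamma_n/2)>0$, the limit is not $0$. $\square$

**Corollary 3.4.** *Fix $\{\alpha_n\},\{\beta_n\}\subset[0,1]$. The iteration* (1.3) *converges strongly to $\pi^f_{\mathcal F}Jx_0$ for all starting points and all data satisfying* (A)

(1) *in every uniformly convex and uniformly smooth space if and only if $\limsup\gamma_n>0$;*

(2) *in a given infinite-dimensional $L^p$, $1<p<\infty$, if and only if $\sum\gamma_n^{\max\{2,\,p/(p-1)\}}=\infty$;*

(3) *in a given nonzero Hilbert space, when $\beta_n\equiv\beta<1$ and $S,T$ are restricted to single-valued locally Lipschitz mappings, if and only if $\sum\gamma_n=\infty$.*

*The same equivalences hold for the class of data in Theorem L.*

*Proof.* The condition $\limsup\gamma_n>0$ implies (1.4) in every such space. The modulus of convexity of $L^q$ is at least $c_qt^{\max\{2,q\}}$ with $c_q>0$ [5], so the condition in (2) also implies (1.4). Sufficiency now follows from Theorems 3.1 and 3.2, and necessity from Theorem 3.3(a), (b) and (d). Lemma 2.4 gives the last assertion. $\square$

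Taking $T=0$, $f=0$ and $\beta_n=0$ in Theorem 3.2 and Theorem 3.3(d) gives the exact condition for the original method of [13].

**Corollary 3.5.** *Let $B$ be a Hilbert space, let $S:K\to K$ be nonexpansive with $F(S)\ne\emptyset$, and let $\alpha_n\in[0,1]$. With $P$ denoting the metric projection, define*
$$\begin{cases}x_0\in K,\quad C_0=K,\\ y_n=\alpha_nx_n+(1-\alpha_n)Sx_n,\\ C_{n+1}=\{u\in C_n:\|y_n-u\|\le\|x_n-u\|\},\\ x_{n+1}=P_{C_{n+1}}x_0.\end{cases}$$
*If $\sum(1-\alpha_n)=\infty$, then $x_n\to P_{F(S)}x_0$. If the series converges, this conclusion fails for $K=B$, $S=0$ and $x_0\ne0$.*

**Remark 2.** Theorem 3.1 strengthens Theorem L in three respects.

(1) The steps may tend to zero. For example, $\alpha_n=1-(n+1)^{-1/2}$ and $\beta_n=1/2$ are admissible in $L^p$, $2\le p<\infty$. Such parameters are excluded in [8, 9, 10, 13, 14].

(2) No positive lower bound on $\beta_n$ is needed.

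(3) The conditions $f\ge0$ and (1.2) are replaced by (2.5), which permits nonzero values of $T$ at solutions. Upper semicontinuity with closed values is replaced by closedness of the graph.

**Remark 3.** We do not claim that (1.4) is necessary in every individual space. Theorem 3.2 is proved only for constant $\beta_n$, and by Theorem 3.3(a) it cannot be extended to all uniformly convex and uniformly smooth spaces. For $\kappa<1$, we have shown its series condition to be necessary only in infinite dimensions, for $\kappa_1=\kappa$ and $\kappa_2=1$, and for steps with $\gamma_{n+1}\le C\gamma_n$. This includes all nonincreasing sequences of steps.
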